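# STRONG LIMIT THEOREMS AND MINIMAL PENALTIES FOR MODEL SELECTION IN SEQUENTIALLY DESIGNED BINOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimal penalty for strongly consistent variable selection in binomial regression when each design point may depend on earlier responses. We assume bounded covariates, a smooth link, and either a compact parameter set or a concave log-likelihood. The smallest eigenvalue of the design matrix need only grow faster than $\log n$. For consistency under all such designs and at all parameter values, the critical penalty for a model of dimension $d$ is $\frac14d(d-1)\log n$. At almost all parameter values, the critical charge for $k$ additional variables is $\frac12(k-1)\log n$. Both are sharp when the design region contains a connected analytic piece spanning the space, as a cube or a polynomial dose curve does. On such regions BIC is consistent almost everywhere, and its constant $1/2$ is the smallest with this property in all dimensions. BIC can nevertheless fail on a residual set of Hausdorff codimension one. The results follow from sharp almost sure bounds for the maximum log-likelihood, which range from the iterated logarithm to the logarithm as the conditioning of the design deteriorates.

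*Key words and phrases:* BIC, Hausdorff dimension, law of the iterated logarithm, model selection, sequential design, strong consistency.

## 1. Introduction

Binary responses are often collected sequentially. In dose finding and sensitivity testing, the next design point is computed from the responses already seen (Wu (1985), O'Quigley, Pepe and Fisher (1990)). Such feedback leaves the likelihood unchanged, so criteria like BIC (Schwarz (1978)) can be calculated as usual. Whether they still identify the correct model is less clear.

For nonrandom designs with all information eigenvalues of order $n$, Qian and Wu (2006) showed that a correct binomial model gains $O(\log\log n)$ over the true log-likelihood. Every penalty of order strictly between $\log\log n$ and $n$ that increases with the dimension is then strongly consistent. This parallels Hannan and Quinn (1979), and Yang, Song and Zhang (2019) extended it to other responses.

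Under feedback, the standard assumption for bounded covariates is $\lambda_n/\log n\to\infty$, where $\lambda_n$ is the smallest eigenvalue of the design matrix (Lai and Wei (1982), Chen, Hu and Ying (1999)). The Lai–Wei bound handles penalties of larger order than $\log n$. Pötscher (1989) and Wei (1992) study selection among stochastic regressors, and reach smaller penalties under further assumptions. These results do not identify the smallest valid penalty under the Lai–Wei condition alone.

In this paper we find that penalty to leading order. Let the simplest correct model have dimension $q$, let a larger model have dimension $d=q+k$, and let $G_n$ be the difference of their maximum log-likelihoods. Under the conditions of Section 3, chiefly bounded covariates, a smooth link and the Lai–Wei condition, we prove
$$G_n\le(1+o(1))\Big\{\log\log n+\frac{r}{2}\log\frac n{\lambda_n}\Big\}\quad\text{a.s.}$$
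Here $r=d-1$ at every parameter value, and $r=k-1$ at almost every parameter value of the smaller model. Between these extremes, the parameters at which $\limsup G_n/\log n$ can reach $\tau$ form a set of Hausdorff dimension at most $d-1-2\tau$.

Our main result is that all three bounds are attained, provided the design region contains a connected analytic piece spanning the space. This gives the critical penalties. We also obtain the exact growth constant of the maximum log-likelihood for regions made of several analytic pieces, such as treatment arms with adjustable doses.

The bound with $r=d-1$ is a likelihood version of known martingale inequalities. Whitehouse, Wu and Ramdas (2023) give a condition-number bound that is tight up to constants, and Janz (2026) gives a determinant refinement. Like Abbasi-Yadkori, Pál and Szepesvári (2011), we use the mixture method of Robbins (1970). The use of Bayes factors to prove statements for almost all parameters comes from Doob (1949), Dawid (1992) and Barron, Rissanen and Yu (1998).

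For linear statistics, Lattimore (2023) and Chen, Qian, Rakhlin and Zhivotovskiy (2026) construct adaptive designs with large self-normalized errors. The latter choose each covariate orthogonal to the current error. We use an exact nonlinear form of that idea, in which the design makes a mixture of many parameter values generate the same law as one value. It is also related to the feedback scheme of Horstein (1963). To our knowledge, the exact penalty thresholds, the dimension formula and the constant for composite regions are new.

Section 2 sets up the selection problem, and Section 3 states the conditions and results. The theorems are proved in Section 4 and discussed in Section 5. The lemmas are proved in the Appendix.

## 2. Sequential Binomial Regression and Model Selection

We split each binomial response into its Bernoulli trials, which changes no likelihood ratio. Thus $n$ counts trials and $y_i\in\{0,1\}$. The covariate vectors lie in a region $\mathcal X\subset\mathbb R^p$, $p\ge2$, and have first component 1.

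A *design* is a sequence of measurable rules giving $\mathbf x_i\in\mathcal X$ as a function of $y_1,\dots,y_{i-1}$ and of an auxiliary random element whose law does not involve the parameter. Conditionally on these, $y_i=1$ with probability $h(\mathbf x_i^t\beta_0)$, where $h$ is the inverse link. Put
$$\ell_n(\beta)=\sum_{i=1}^n\big[y_i\log h(\mathbf x_i^t\beta)+(1-y_i)\log\{1-h(\mathbf x_i^t\beta)\}\big],\qquad L_n=e^{\ell_n}.$$
Let $V_n=\sum_{i\le n}\mathbf x_i\mathbf x_i^t$, let $\lambda_n$ be its smallest eigenvalue, and let $\kappa_n=n/\lambda_n\ge1$. We write $\|v\|_V^2=v^tVv$.

The parameter set is $B=[-b,b]^p$, read as $\mathbb R^p$ if $b=\infty$, and $\beta_0$ is an interior point. A model is a set $\alpha\subset\{1,\dots,p\}$ containing 1. Its dimension is $p_\alpha$, and $\mathbb R^\alpha$ is the space of vectors vanishing outside $\alpha$. The selected model minimizes
$$-\hat\ell_n(\alpha)+C(n,\alpha),\qquad \hat\ell_n(\alpha)=\sup_{\beta\in B\cap\mathbb R^\alpha}\ell_n(\beta).\tag{1}$$

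A model is *correct* if $\beta_0\in\mathbb R^\alpha$, and $\alpha_0$ denotes the smallest correct model. The criterion is *strongly consistent* at $\beta_0$ if almost surely it selects $\alpha_0$ for all large $n$. It is *weakly consistent* if it selects $\alpha_0$ with probability tending to one.

Let $\Theta(\alpha_0)$ be the set of interior points of $B$ whose smallest correct model is $\alpha_0$. It is open in $\mathbb R^{\alpha_0}$, and "almost every" refers to Lebesgue measure on that space. For a correct model $\alpha$ define
$$\Lambda_n(\alpha)=\hat\ell_n(\alpha)-\ell_n(\beta_0),\qquad G_n=\hat\ell_n(\alpha)-\hat\ell_n(\alpha_0),$$
so that $0\le G_n\le\Lambda_n(\alpha)$. Throughout, $q=p_{\alpha_0}$, $d=p_\alpha$ and $k=d-q$.

## 3. Conditions and Main Results

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following conditions.

**(C.1)** The function $h$ is twice continuously differentiable, with $0<h<1$ and $h'>0$.

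**(C.2)** The region $\mathcal X$ is bounded.

**(C.3)** Either $b<\infty$, or both $\log h$ and $\log(1-h)$ are concave.

**(C.4)** Under each parameter value, $\lambda_n/\log n\to\infty$ a.s.

**(C.5)** The region $\mathcal X$ contains the image of a connected open subset of a Euclidean space under a real-analytic map whose $p$ components are linearly independent.

Conditions (C.1)–(C.3) are assumed in all results. The logit, probit, complementary log-log and log-log links have log-concave densities, so they qualify with $b=\infty$. When $b<\infty$ the likelihood may have several local maxima, and (1) uses the global one.

Condition (C.5) is needed only for lower bounds. It covers continuous factors ranging over a cube, with or without interactions, and polynomial regression on one dose.

**Theorem 1.** *Suppose the design satisfies* (C.4). *For every $\beta_0$ and every correct model $\alpha$, almost surely the maximum likelihood estimator $\hat\beta_n(\alpha)$ exists for all large $n$, and*
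$$c\lambda_n\|\hat\beta_n(\alpha)-\beta_0\|^2\le\Lambda_n(\alpha)\le(1+o(1))\Big\{\log\log n+\frac{d-1}2\log\kappa_n\Big\}.\tag{2}$$
*For every incorrect model, almost surely $\hat\ell_n(\alpha)\le\ell_n(\beta_0)-c\lambda_n$ for all large $n$.*

At most parameter values the coefficient $d-1$ can be reduced.

**Theorem 2.** *Fix a design satisfying* (C.4) *and models $\alpha_0\subsetneq\alpha$.*

(a) *For almost every $\beta_0\in\Theta(\alpha_0)$,*
$$G_n\le(1+o(1))\Big\{\log\log n+\frac{k-1}2\log\kappa_n\Big\}\quad a.s.\tag{3}$$

(b) *Let $(k-1)/2<\tau\le(d-1)/2$. The set of $\beta_0\in\Theta(\alpha_0)$ for which $\limsup G_n/\log n\ge\tau$ with positive probability has Hausdorff dimension at most $d-1-2\tau$.*

None of these bounds can be improved.

**Theorem 3.** *Suppose* (C.5) *holds, and fix $\alpha_0\subsetneq\alpha$. Let $K_n\to\infty$ be such that $K_n$ and $n/K_n$ are eventually nondecreasing and $n/(K_n\log n)\to\infty$.*

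(a) *For each $\beta_0\in\Theta(\alpha_0)$ there is a design with $\lambda_n\ge cn/K_n$ for all large $n$ such that*
$$\limsup_{n\to\infty}\frac{G_n}{\log\log n+\frac{d-1}2\log K_n}=1\quad a.s.$$

(b) *There is one design with $\lambda_n\ge cn/K_n$ for all large $n$ such that, for every $\beta_0\in\Theta(\alpha_0)$,*
$$\limsup_{n\to\infty}\frac{G_n}{\log\log n+\frac{k-1}2\log K_n}\ge1\quad a.s.$$
*If $K_n=n/\log^2n$, then also $\limsup_nP(G_n>\tau'\log n)>0$ for every $\tau'<(k-1)/2$.*

(c) *There is one design satisfying* (C.4) *with the following property. For each $\tau\in((k-1)/2,(d-1)/2]$ there is a dense $G_\delta$ subset of $\Theta(\alpha_0)$, of Hausdorff dimension $d-1-2\tau$, on which*
$$\limsup_{n\to\infty}G_n/\log n\ge\tau\quad a.s.$$
*and $\limsup_nP(G_n>\tau'\log n)>0$ for every $\tau'<\tau$.*

Experiments with qualitative factors may not satisfy (C.5). Suppose instead that $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_J$ spans $\mathbb R^p$. Each piece is assumed to lie between the real-analytic image of a connected open set and the closure of that image. Single points are allowed. Let $r(A)$ be the dimension of the span of $\bigcup_{a\in A}\mathcal X_a$, and set
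$$\rho(\mathcal X)=\min_{\mathcal P}\sum_{A\in\mathcal P}\{r(A)-1\},$$
where $\mathcal P$ ranges over partitions of $\{1,\dots,J\}$. This is the Dilworth truncation of the rank function (Edmonds (1970), Lovász (1977)).

**Theorem 4.** *For such a region, let $\alpha$ be the full model. Under every design satisfying* (C.4),
$$\Lambda_n(\alpha)\le\tfrac12\rho(\mathcal X)\log n+O(\log\log n)\quad a.s.$$
*For each $\beta_0$, some design satisfying* (C.4) *has $\limsup\Lambda_n(\alpha)/\log n=\rho(\mathcal X)/2$ a.s.*

For example, $\rho=0$ for a finite region and $\rho=p-1$ for a single piece. For $J$ treatment arms, each with its own intercept and its own slope in a continuous dose, $p=2J$ and $\rho=J$.

We can now give the critical penalties.

**Theorem 5.** *Suppose* (C.5) *holds, consider all designs satisfying* (C.4), *and let $C(n,\alpha)=(a_{p_\alpha}+o(1))\log n$ be nonrandom.*

(a) *If $a_d-a_{d-1}>(d-1)/2$ for $2\le d\le p$, the criterion is strongly consistent under every design at every $\beta_0$. If $a_d-a_{d-1}<(d-1)/2$ for some $d$ and $p_{\alpha_0}=d-1$, then under some design weak consistency fails on a dense $G_\delta$ subset of $\Theta(\alpha_0)$.*

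(b) *If $a_d-a_q>(d-q-1)/2$ for $1\le q<d\le p$, then under every design the criterion is strongly consistent at almost every point of each $\Theta(\alpha_0)$. If $a_d-a_q<(d-q-1)/2$ for some such pair and $p_{\alpha_0}=q$, then under some design weak consistency fails at every point of $\Theta(\alpha_0)$.*

(c) *Let $2\le q=p_{\alpha_0}<p$. The subset of $\Theta(\alpha_0)$ on which BIC is not strongly consistent has Hausdorff dimension at most $q-1$ under every design. Under some design it is residual and has dimension exactly $q-1$.*

**Proof.** The penalties are $o(\lambda_n)$, so Theorem 1 eventually excludes all incorrect models. Since $\kappa_n\le n$ eventually, the sufficiency statements in (a) and (b) follow from (2) and (3). The converse in (a) is Theorem 3(c) with $k=1$ and $\tau=(d-1)/2$. The converse in (b) is Theorem 3(b).

BIC has $a_d=d/2$. If it is not strongly consistent, then $\limsup G_n/\log n\ge k/2$ with positive probability for some $\alpha\supsetneq\alpha_0$. Theorem 2(b) bounds the dimension of such parameters by $d-1-k=q-1$. For the converse, use Theorem 3(c) with $k=1$ and let $\tau\downarrow1/2$. ∎

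Summing the increments in (a) gives the critical penalty $\frac14d(d-1)\log n$. For a linear penalty $a\,p_\alpha\log n$, the critical value of $a$ is $(p-1)/2$ in (a), and is
$$\frac12-\frac1{2(p-1)}$$
in (b). Hence Schwarz's constant is the smallest that gives almost everywhere consistency for all $p$.

## 4. Proof of the Results

The upper bounds compare the maximum of the likelihood with an average of it. For the lower bounds we construct designs that hold such an average fixed while the likelihood concentrates.

Three consequences of (C.1) and (C.2) are used repeatedly. They hold uniformly for $\beta$ and $\beta_0$ in a bounded set:
$$-CV_n\le\ell_n''(\beta)\le CV_n,\tag{4}$$
$$Z_n(\beta)=\{L_n(\beta)/L_n(\beta_0)\}^{1/2}\exp\{c\|\beta-\beta_0\|_{V_n}^2\}\ \text{ is a }P_{\beta_0}\text{-supermartingale},\tag{5}$$
$$E_{\beta_0}\{L_n(\beta)/L_n(\beta_0)\}^2\le\exp\{Cn\|\beta-\beta_0\|^2\}.\tag{6}$$
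Indeed, Bernoulli laws with means $\pi$ and $\pi_0$ have Hellinger affinity at most $\exp\{-(\pi-\pi_0)^2/2\}$ and chi-square divergence $(\pi-\pi_0)^2/\{\pi_0(1-\pi_0)\}$. On compact intervals, $h'$ is bounded above and away from zero.

The score at $\beta_0$ is a martingale with bounded increments. The maximal Azuma–Hoeffding inequality along powers of two therefore gives
$$\|\ell_n'(\beta_0)\|=O(\sqrt{n\log\log n})\quad\text{a.s.}\tag{7}$$

We need four lemmas.

**Lemma 1.** *Fix $\sigma_0\ge1$. For any design, almost surely the following hold uniformly in $\beta$ and $\sigma$. If $\|\beta-\beta_0\|\le\sigma$ and $n^{-1}\le\sigma\le\sigma_0$, then*
$$\ell_n(\beta)-\ell_n(\beta_0)\le\tfrac12\log\det(I+\sigma^2V_n)+(1+o(1))\log\log n.\tag{8}$$
*If $\|\beta-\beta_0\|\le\sigma_0$, then*
$$\ell_n(\beta)-\ell_n(\beta_0)\le p\log n-c\|\beta-\beta_0\|_{V_n}^2+O(1).\tag{9}$$
*The same holds within any correct model and for any predictably selected subset of the trials. No intercept is required.*

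**Lemma 2.** *Suppose* (C.4) *holds, and let $U$ be a sufficiently small ball about $\beta_0$. Almost surely, for all large $n$,*
$$-\ell_n''\ge cV_n\ \text{ on }U,\qquad \ell_n\le\ell_n(\beta_0)-c\lambda_n\ \text{ on }B\setminus U.$$
*Consequently, for a correct model $\alpha$, we have $\hat\beta_n(\alpha)\to\beta_0$ and*
$$\ell_n(\beta)\le\hat\ell_n(\alpha)-c\|\beta-\hat\beta_n(\alpha)\|_{V_n}^2,\qquad\beta\in U\cap\mathbb R^\alpha.\tag{10}$$

The next lemma is the source of all our lower bounds. An *arc* is a continuous map from $[-1,1]$ into $\mathcal X$.

**Lemma 3.** *Let $z_1(\cdot),\dots,z_\rho(\cdot)$ be arcs, and let $H$ be a subspace such that*
$$\sum_{l=1}^\rho\{z_l(s_l)^tv\}^2\ge c\|v\|^2\quad\text{for all }v\in H\text{ and }s_l\in[-1,1].\tag{11}$$
*Let $R$ be a positive integer. Let $\Gamma$ be a finite $cR^{-1/2}$-separated subset of a translate of $H$. Suppose $\Gamma$ and $\beta^*$ lie in a fixed bounded set and*
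$$z_l(-1)^t(\beta-\beta^*)<0<z_l(1)^t(\beta-\beta^*)\quad\text{for all }\beta\in\Gamma\text{ and all }l.\tag{12}$$
*Then there is a design with $R$ trials on each arc whose likelihood $L=e^\ell$ satisfies, for every outcome,*
$$|\Gamma|^{-1}\sum_{\beta\in\Gamma}L(\beta)=L(\beta^*).\tag{13}$$
*If $\|\beta_0-\beta^*\|\le CR^{-1/2}$, then with $P_{\beta_0}$-probability at least $c'>0$,*
$$\max_{\beta\in\Gamma}\ell(\beta)-\ell(\beta_0)\ge\log|\Gamma|-C',\qquad\|\ell'(\beta_0)\|\le C'\sqrt R.\tag{14}$$
*The constants $c'$ and $C'$ do not depend on $R$, $\Gamma$ or $\beta^*$.*

**Lemma 4.** *Under* (C.5), *for $\alpha_0\subsetneq\alpha$ there is a basis $z_1,\dots,z_p\in\mathcal X$ of $\mathbb R^p$ with the following properties.*

(i) *The projections of $z_1,\dots,z_q$ form a basis of $\mathbb R^{\alpha_0}$, and those of $z_1,\dots,z_d$ form a basis of $\mathbb R^\alpha$.*

(ii) *Define $e\in\mathbb R^\alpha$ by $z_d^te=1$ and $z_l^te=0$ for $l<d$. For each $l<d$ there are arbitrarily short arcs with $z_l(0)=z_l$ and $z_l(-1)^te<0<z_l(1)^te$.*

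**Proof of Theorem 1.** Choose $U$ in Lemma 2 to be disjoint from all incorrect models. This gives the last assertion. The first inequality in (2) is (10) at $\beta_0$.

Write $\Lambda=\Lambda_n(\alpha)$, which is $O(\log n)$ by (9). Let $V$ be the $\alpha$-block of $V_n$, and let $\lambda'\in[\lambda_n,n]$ be its smallest eigenvalue. By (10),
$$\|\hat\beta_n(\alpha)-\beta_0\|^2\le\sigma^2:=C(1+\Lambda)/\lambda'.$$
For large $n$ we have $n^{-1}\le\sigma\le1$. The other $d-1$ eigenvalues of $V$ are at most $Cn$, so
$$\det(I+\sigma^2V)\le C(1+\Lambda)^d\kappa_n^{d-1}.$$
Now (8), applied within $\alpha$, gives
$$\Lambda-\tfrac d2\log(1+\Lambda)\le\tfrac{d-1}2\log\kappa_n+(1+o(1))\log\log n.$$
The right side tends to infinity, and (2) follows. ∎

**Proof of Theorem 2.** Write points of $\mathbb R^\alpha$ as $(\theta,\gamma)\in\mathbb R^q\times\mathbb R^k$, so that $\alpha_0$ is the model $\gamma=0$. Fix a compact cube $Q\subset\Theta(\alpha_0)$ and $0<s\le q$. Let $\mu$ be a probability measure on $Q$ giving mass at most $Cr^s$ to every ball of radius $r$. We show that, for $\mu$-almost every $\beta_0$, almost surely
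$$G_n-\tfrac k2\log(1+G_n)\le\tfrac{q-s}2\log n+\tfrac{k-1}2\log\kappa_n+(1+o(1))\log\log n.\tag{15}$$

Let $w_j$, $j\ge0$, be probabilities proportional to $1/\{(j+2)\log^2(j+2)\}$. Define a prior $\nu$ under which $\theta$ is uniform on the unit neighbourhood of $Q$. Independently, with probability $w_j$, let $\gamma$ be uniform on the ball of radius $2^{1-j}$ about zero. The ratio
$$\int L_n\,d\nu\Big/\int L_n\,d\mu\tag{16}$$
is a nonnegative martingale under $\int P_\beta\,\mu(d\beta)$. Hence it is $P_{\beta_0}$-almost surely bounded for $\mu$-almost every $\beta_0$. Fix such a $\beta_0$.

Let $V$ be the $\alpha$-block of $V_n$, let $A$ be its $\alpha_0$-block, and let $W$ be the Schur complement of $A$ in $V$. The eigenvalues of $W$ lie in $[\lambda_n,Cn]$. Denote the smallest by $\lambda'$.

*The denominator.* For $r\ge1$, an ellipsoid of $A$-radius $r$ has all semi-axes at least $cn^{-1/2}$. It can therefore be covered by $Cr^qn^{q/2}(\det A)^{-1/2}$ balls of radius $n^{-1/2}$. Each has $\mu$-mass at most $Cn^{-s/2}$. Apply (10) to $\alpha_0$ and sum over shells of integer radius about $\hat\beta_n(\alpha_0)$. This gives
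$$\int L_n\,d\mu\le Ce^{\hat\ell_n(\alpha_0)}n^{(q-s)/2}(\det A)^{-1/2}.\tag{17}$$
The part outside $U$ is absorbed in (17), because it is at most $L_n(\beta_0)e^{-c\lambda_n}$ and $\lambda_n/\log n\to\infty$.

*The numerator.* Write $\hat\beta_n(\alpha)=(\hat\theta,\hat\gamma)$. Inequality (10) at $\hat\beta_n(\alpha_0)$ gives $G_n\ge c\hat\gamma^tW\hat\gamma$. Since $G_n=O(\log n)$, we can choose $\sigma=2^{-j}\ge\|\hat\gamma\|$ with $\sigma^2$ of exact order $(1+G_n)/\lambda'$. Then $j=O(\log n)$.

The ellipsoid
$$\mathcal E=\{v=(v_\theta,v_\gamma):\|v\|_V^2+\sigma^{-2}\|v_\gamma\|^2\le1\}$$
has volume $c\{\det A\,\det(W+\sigma^{-2}I)\}^{-1/2}$. For large $n$, the density of $\nu$ on $\hat\beta_n(\alpha)+\mathcal E$ is at least $cw_j\sigma^{-k}$. On the same set, $\ell_n\ge\hat\ell_n(\alpha)-C$ by (4). Thus
$$\int L_n\,d\nu\ge cw_je^{\hat\ell_n(\alpha)}\{\det A\,\det(I+\sigma^2W)\}^{-1/2}.\tag{18}$$

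The factor $\det A$ cancels between (17) and (18). Also,
$$\det(I+\sigma^2W)\le C(1+G_n)^k\kappa_n^{k-1},\qquad\log(1/w_j)\le(1+o(1))\log\log n.$$
Boundedness of (16) now gives (15).

For (a), take $\mu$ uniform and $s=q$, and cover $\Theta(\alpha_0)$ by countably many cubes.

For (b), the set in question is Borel, since $\beta\mapsto P_\beta(E)$ is Borel for every event $E$. Suppose its dimension exceeds some $s>d-1-2\tau$. By Frostman's lemma (Mattila (1995, Theorem 8.8)), a Borel set of positive $s$-dimensional Hausdorff measure carries a probability measure with the growth bound required above. We may take this measure within one cube $Q$. Then (15) gives $\limsup G_n/\log n\le(d-1-s)/2<\tau$ almost surely at some point of the set, a contradiction. ∎

**Proof of Theorem 3.** Take the points and arcs of Lemma 4, and put $H=\{v\in\mathbb R^\alpha:z_d^tv=0\}$. Make the arcs so short that (11), with $\rho=d-1$, holds both on $H$ and on $\mathbb R^{\alpha_0}$. Let $\omega=h'^2/\{h(1-h)\}$.

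*Step 1: the schedule.* Start with a large number $N_0$ of trials cycling through $z_1,\dots,z_p$. Stage $j$ begins after $N=N_{j-1}$ trials. Suppressing the index $j$, set
$$m=\lceil N(\log\log N)^2\rceil,\qquad R=\max\{n:n/K_n\le m\}.$$
Let $M\in[m,R]$ be a nonrandom integer, specified in Step 5.

The first phase of the stage consists of $m$ rounds through $z_1,\dots,z_p$, followed by $M-m$ rounds through $z_1,\dots,z_q$. The second phase has $R$ trials on each of the $d-1$ arcs. The stage ends at a nonrandom time $N_j\in[R,CR]$. Monotonicity of $K_n$ and $n/K_n$ gives
$$\log(R/m)=\log K_{N_j}+O(1).\tag{19}$$

From the end of the first $m$ rounds to time $N_j$, we have $\lambda_n\ge cm$ and $n/K_n\le CR/K_R\le Cm$. During those rounds, $n/K_n\le N/K_N+(n-N)$, while one more round is completed every $p$ trials. Hence $\lambda_n\ge cn/K_n$ for all large $n$, whatever the responses.

Define
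$$v_j=\log\frac{\log N_j}{\log(N_j/N_{j-1})}\ge0,\qquad u=v_j-v_j^{2/3}+2.$$
Then $1\le u\le2\log\log N$. Since $\log N_j\to\infty$,
$$\sum_je^{-v_j}=\sum_j\Big(1-\frac{\log N_{j-1}}{\log N_j}\Big)=\infty.\tag{20}$$

*Step 2: the second phase.* Let $M_l$ be the number of first-phase trials at $z_l$. Thus $M_l=M$ for $l\le q$, and $M_l=m$ otherwise. Let $f_l$ be their success frequency. From $f_1,\dots,f_q$ we form a guess $\beta^*\in\mathbb R^{\alpha_0}$, specified in Step 5. Put
$$\beta'=\beta^*+\sigma e,\qquad\sigma=\Big\{\frac{2u}{m\sum_{l\ge d}\omega(z_l^t\beta^*)(z_l^te)^2}\Big\}^{1/2}.$$
With $\eta=1/\log\log m$, let
$$\Gamma=\big\{\beta'+w:\ w\in H,\ z_l^tw\in R^{-1/2}\mathbb Z,\ |z_l^tw|\le\eta M_l^{-1/2}\text{ for }l<d\big\}.$$
The numbers $z_l^tw$, $l<d$, are coordinates on $H$. Therefore $\Gamma$ is $cR^{-1/2}$-separated, and
$$\log|\Gamma|\ge\tfrac q2\log(R/M)+\tfrac{k-1}2\log(R/m)+(d-1)\log\eta.\tag{21}$$
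If (12) holds, run the design of Lemma 3. Otherwise use the midpoints $z_l$ of the arcs. Each stage uses only its own responses, so the stages are independent.

*Step 3: a favourable event.* The event
$$|f_l-h(z_l^t\beta_0)|\le M_l^{-1/2}\quad\text{for all }l<d\tag{22}$$
has probability at least $(3/4)^{d-1}$. Call a sequence of stages *accurate* for $\beta_0$ if, along it, (22) implies $\|\beta^*-\beta_0\|\le CR^{-1/2}$. Consider a late stage of such a sequence, and condition on frequencies satisfying (22).

Now $\sigma$ has exact order $(u/m)^{1/2}$, and the vectors $w$ in $\Gamma$ are $O(\eta m^{-1/2})=o(\sigma)$. Hence (12) holds.

Let $T$ be the log-likelihood ratio of $\beta'$ to $\beta_0$ from the first-phase trials at $z_d,\dots,z_p$. Under $\beta'$ its variance is $O(u)$, and its mean is
$$\frac m2\sum_{l\ge d}\omega(z_l^t\beta_0)\{z_l^t(\beta'-\beta_0)\}^2+O(m\sigma^3)=u+O(\sqrt u).$$
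By Chebyshev's inequality, the event
$$|T-u|\le C\sqrt u,\qquad|f_l-h(z_l^t\beta')|\le Cm^{-1/2}\quad\text{for all }l\ge d\tag{23}$$
has probability at least $1/2$ under $\beta'$. Under $\beta_0$ its probability is therefore at least $\frac12e^{-u-C\sqrt u}\ge ce^{-v_j}$.

Let $E_j$ be the event that (22) and (23) hold and that (14) holds for the second phase. By Lemma 3,
$$P_{\beta_0}(E_j)\ge ce^{-v_j}.\tag{24}$$

*Step 4: the gain on $E_j$.* Let $\beta\in\Gamma$ attain the maximum in (14). Then
$$\|\beta-\beta_0\|\le C(u/m)^{1/2}\le C(N\log\log N)^{-1/2},$$
so $\beta\in B$ eventually. We split $\ell_{N_j}(\beta)-\ell_{N_j}(\beta_0)$ into four parts.

1. Earlier stages contribute $O(1)$, by (4) and (7).
2. First-phase trials at $z_l$, $l<d$, contribute $O(1)$. Their score is $O(M_l^{1/2})$ by (22), and $z_l^t(\beta-\beta_0)=O(M_l^{-1/2})$.
3. The other first-phase trials contribute $T+O(1)$. Their score at $\beta'$ is $O(m^{1/2})$ by (23), and $\beta-\beta'=O(m^{-1/2})$.
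4. The second phase contributes at least $\log|\Gamma|-C'$.

Thus
$$\Lambda_{N_j}(\alpha)\ge u-C\sqrt u+\log|\Gamma|-O(1).$$

The smaller model gains little. On $E_j$ the total score at $\beta_0$ is $O(\sqrt R+\sqrt{mu})$, and the $\alpha_0$-block of $V_{N_j}$ is at least $cRI$. Lemma 2 and (19) give
$$\Lambda_{N_j}(\alpha_0)=O(1+um/R)=O(1)+o(u).$$

Finally, (19) and the definition of $m$ give
$$\log\log(N_j/N_{j-1})\le\log\log K_{N_j}+o(\log\log N_j).$$
Combine these estimates with (19) and (21). Almost surely, at the accurate stages where $E_j$ occurs,
$$G_{N_j}\ge(1-o(1))\log\log N_j-\log\log K_{N_j}+\frac q2\log\frac RM+\frac{k-1}2\log K_{N_j}.\tag{25}$$

*Step 5: the three designs.* For (a), take $M=m$ and $\beta^*=\beta_0$. All stages are accurate. By (20), (24) and independence, infinitely many $E_j$ occur almost surely. Then (19) and (25) show that the upper limit is at least 1. Theorem 1 shows that it is at most 1.

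For (b), take $M=R$ and $\beta^*=\tilde\beta$, where $\tilde\beta\in\mathbb R^{\alpha_0}$ solves
$$h(z_l^t\tilde\beta)=f_l,\qquad l\le q.$$
Set $\tilde\beta=0$ if there is no solution. For every $\beta_0\in\Theta(\alpha_0)$ and all large $j$, (22) implies $\|\tilde\beta-\beta_0\|\le CM^{-1/2}$. Thus the stages are accurate for every $\beta_0$, and (25) gives the assertion when $k\ge2$. When $k=1$, run the construction with $\min(K_n,\log n)$ in place of $K_n$, which makes the negative term in (25) negligible.

If $K_n=n/\log^2n$, then $\log R\sim\sqrt m$ and $v_j\to0$. Hence $P(E_j)\ge c$. This proves the last statement of (b) for $k\ge2$, and for $k=1$ that statement follows from $G_n\ge0$.

For (c), again take $K_n=n/\log^2n$. Choose a sequence $(\zeta_j)$ dense in $(0,1)$, and put
$$M=\max(m,\lfloor R^{\zeta_j}\rfloor),\qquad g_j=M^{-1/2}\log M.$$
Let $\beta^*$ be a point of the lattice $g_j\mathbb Z^q$ nearest to $\tilde\beta$. This design does not depend on $\tau$ or $\beta_0$.

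Given $\tau$, put $\zeta=(d-1-2\tau)/q\in[0,1)$, and fix a subsequence of stages along which $\zeta_j\to\zeta$. Let $D$ consist of those $\beta_0\in\Theta(\alpha_0)$ whose sup-norm distance from $g_j\mathbb Z^q$ is less than $R_j^{-1/2}$ for infinitely many $j$ in the subsequence. Since $g_j\to0$, Baire's theorem shows that $D$ is a dense $G_\delta$ set.

For $\beta_0\in D$ those stages are eventually accurate. Indeed, (22) gives $\|\tilde\beta-\beta_0\|=o(g_j)$, so rounding finds the nearby lattice point. As $P(E_j)\ge c$, infinitely many of these events occur almost surely. The right side of (25) is
$$\Big\{\frac{q(1-\zeta)}2+\frac{k-1}2+o(1)\Big\}\log N_j=(\tau+o(1))\log N_j.$$
This proves both limit statements in (c).

It remains to find the dimension of $D$. Theorem 2(b) gives $\dim D\le q\zeta$, so we may assume $\zeta>0$. Index a tail of the subsequence by $i$. Then $g_i=R_i^{-\zeta/2+o(1)}$ and $\log R_{i-1}=o(\log R_i)$.

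Start with a cube in $\Theta(\alpha_0)$. In each coordinate, retain at level $i$ the closed intervals of length $R_i^{-1/2}$, centred on $g_i\mathbb Z$, that lie inside intervals of level $i-1$. Each parent contains at least $b_i=\lfloor R_{i-1}^{-1/2}/(2g_i)\rfloor$ intervals, separated by gaps of at least $g_i/2$. By Falconer (2003, Example 4.6), the resulting Cantor set has dimension at least
$$\liminf_{i\to\infty}\frac{\log(b_2\cdots b_{i-1})}{-\log(b_ig_i/2)}\ge\liminf_{i\to\infty}\frac{\log b_{i-1}}{\frac12\log R_{i-1}+O(1)}=\zeta.$$
The product of these $q$ sets lies in $D$. Hausdorff dimension is superadditive under products, so $\dim D\ge q\zeta=d-1-2\tau$. ∎

**Proof of Theorem 4.** *Upper bound.* Fix a minimizing partition, and assign each trial to the first block whose pieces contain $\mathbf x_i$. The log-likelihood of a block depends only on the projection of $\beta$ onto the span of that block. Apply Lemma 1 in this span, which has dimension $r$, say. Let $\lambda'$ be the smallest eigenvalue there of the block's design matrix.

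By Theorem 1, $\|\hat\beta_n(\alpha)-\beta_0\|\le1$ eventually. If the block contributes positively to $\Lambda_n(\alpha)$, then (9) bounds the squared projected error by
$$\sigma^2=\min\{1,C\log n/\lambda'\}.$$
The determinant in (8) is then at most $Cn^{r-1}\log n$. So the block contributes at most $\frac12(r-1)\log n+O(\log\log n)$. Summing over blocks proves the bound.

*Lower bound.* We may assume $\rho=\rho(\mathcal X)>0$. Choose a maximal vector of nonnegative integers $(n_a)$ subject to
$$n(A):=\sum_{a\in A}n_a\le r(A)-1\quad\text{for every nonempty }A.$$
Call $A$ *tight* if equality holds. By maximality, every index lies in a tight set. If tight sets $A$ and $A'$ intersect, then
$$n(A\cup A')\ge r(A)+r(A')-r(A\cap A')-1\ge r(A\cup A')-1,$$
so their union is tight. The maximal tight sets thus form a partition. Together with the constraints, this gives $\sum_an_a=\rho$.

Rado's (1942) theorem states that a finite family of sets of vectors has linearly independent representatives if every $i$ of the sets span dimension at least $i$. Hence we can choose $n_a$ points from the analytic image defining each $\mathcal X_a$, and one extra point from any prescribed image, all linearly independent. Call the first $\rho$ points $z_1,\dots,z_\rho$.

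Fix $l$, and take the extra point from the piece containing $z_l$. Modulo the span of the other $z$'s, that piece spans at least two dimensions. An analytic map on a connected set with this property has, at some point, a value and a directional derivative that are independent. Otherwise its direction would be constant on an open set, and by analyticity its whole image would lie in a line.

So, for some choice of points, $z_1,\dots,z_\rho$ and a tangent vector at $z_l$ are independent. By analyticity this holds on a dense open set of parameter values. It can therefore be arranged for all $l$ at once.

Let $H$ be the span of these points. Choose $e\perp H$ that is not orthogonal to any of the $\rho$ tangent vectors. Short arcs through the $z_l$, suitably oriented, satisfy (11) and $z_l(-1)^te<0<z_l(1)^te$.

After $N$ trials, perform $m=N$ rounds through a basis of $\mathbb R^p$ contained in $\mathcal X$. Then apply Lemma 3 with $R=\lceil e^{\sqrt m}\rceil$ and $\beta^*=\beta_0$. Take for $\Gamma$ a maximal $R^{-1/2}$-separated subset of
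$$\{\beta_0+(e+w)/m:\ w\in H,\ \|w\|\le\varepsilon\},$$
where $\varepsilon>0$ is small enough for (12). Repeating these stages gives a design satisfying (C.4), since $m/\log R\to\infty$.

We have $\log|\Gamma|\ge(\rho/2)\log R-O(\log m)$. Each of the $O(m)$ preceding trials changes the log-likelihood ratio by $O(1/m)$. The events (14) are independent across stages and have probabilities at least $c'$, so infinitely many occur. Therefore $\limsup\Lambda_n(\alpha)/\log n\ge\rho/2$ a.s. ∎

## 5. Discussion

The results show how far the conclusion of Qian and Wu (2006) survives feedback with bounded covariates. Under (C.4), penalty increments much larger than $\log\log n$ and much smaller than $\lambda_n$ remain valid if $\kappa_n$ is at most a power of $\log n$, or if the design region is finite. On a region satisfying (C.5), the cost of feedback is proportional to $\log\kappa_n$. In particular, when $p\ge3$, one design makes every nonrandom penalty of order $o(\log n)$ fail throughout a submodel. This includes the Hannan–Quinn penalty with any constant.

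The two thresholds in Theorem 5 serve different purposes. An experimenter who fixes a design rule may be willing to ignore a null set of parameters, and BIC is then justified. If the covariates are produced by a mechanism tuned to the true parameter, the exceptional set may contain that parameter, and the quadratic penalty is the relevant one.

Little feedback is needed for the lower bounds. On a cube, all the arcs can run along a single irrelevant coordinate, with the other covariates following a fixed schedule. The rule in Lemma 3 is also a familiar one. When $\beta^*$ has only an intercept, it selects the dose at which the posterior predictive probability equals a target, as in Bayesian dose finding. We do not claim that a particular design used in practice attains the bounds.

We have not decided the cases of equality in Theorem 5, which depend on terms smaller than $\log n$. Our lower bounds adapt after every trial, and the identity (13) uses the fact that each trial has two outcomes. Prescribed large batches and other response distributions require further argument.

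## Appendix

**Proof of Lemma 1.** Let $w_j$ be the weights in the proof of Theorem 2, and put $\sigma_j=2^{-j}\sigma_0$. Let $\nu$ be the mixture, with these weights, of the uniform laws on the balls of radius $2\sigma_j$ about $\beta_0$.

Take $f_n=\ell_n-\ell_n(\beta_0)$ or $f_n=\log Z_n$. In both cases $\int e^{f_n}d\nu$ is a nonnegative supermartingale, so it is almost surely bounded. In both cases $f_n''\ge-CV_n$ on the support of $\nu$.

Suppose $\|\beta-\beta_0\|\le\sigma_j$, and let $\mathcal E=\{v:v^t(V_n+\sigma_j^{-2}I)v\le1\}$. For $v\in\mathcal E$,
$$f_n(\beta+v)\ge f_n(\beta)+f_n'(\beta)^tv-C.$$
The set $\mathcal E$ is symmetric, so Jensen's inequality removes the linear term and gives
$$\int e^{f_n}d\nu\ge cw_je^{f_n(\beta)}\det(I+\sigma_j^2V_n)^{-1/2}.$$
For (8), use the first choice of $f_n$ with $\sigma_j/2<\sigma\le\sigma_j$, so that $j=O(\log n)$. For (9), use the second choice with $j=0$. The argument uses only the martingale property of likelihood ratios, (4) and (5). These persist within correct models and under predictable selection of trials. ∎

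**Proof of Lemma 2.** Write $-\ell_n''(\beta_0)=\sum_iJ_i\mathbf x_i\mathbf x_i^t$. The $J_i$ are bounded, and their conditional means are $\omega(\mathbf x_i^t\beta_0)\ge4c_0$ for some $c_0>0$, where $\omega=h'^2/\{h(1-h)\}$.

For a unit vector $v$, the numbers $\xi_i=(\mathbf x_i^tv)^2$ are bounded and predictable. For a sufficiently small fixed $\varepsilon>0$, Hoeffding's lemma gives
$$E[\exp\{\varepsilon\xi_i(3c_0-J_i)\}\mid\text{past}]\le\exp(-\varepsilon c_0\xi_i+C\varepsilon^2\xi_i^2)\le1.$$
Apply Markov's inequality to the product over $i\le n$, at each point of a $1/n$-net of the unit sphere. Such a net needs at most $(3n)^p$ points. The quadratic forms involved have norm $O(n)$, so passing from the net to the sphere costs $O(1)$. The Borel–Cantelli lemma gives, almost surely for all large $n$,
$$-\ell_n''(\beta_0)\ge3c_0V_n-(C\log n)I\ge2c_0V_n,$$
where the last step uses (C.4). The second derivatives of $\log h$ and $\log(1-h)$ are uniformly continuous on compact intervals. Hence $-\ell_n''\ge c_0V_n$ on a sufficiently small ball $U$.

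If $b<\infty$, the bound outside $U$ follows from (9) and (C.4). If $b=\infty$, these give the bound on the boundary of $U$, and concavity extends it along rays from $\beta_0$. The maximum over a correct model is therefore attained inside $U$, and Taylor's formula gives (10). Since $U$ can be arbitrarily small, the estimator is strongly consistent. ∎

**Proof of Lemma 3.** Visit the arcs in rotation. Suppose arc $l$ is next, and let $L$ be the likelihood of the trials of this design made so far. The function
$$s\longmapsto\sum_{\beta\in\Gamma}L(\beta)\{h(z_l(s)^t\beta)-h(z_l(s)^t\beta^*)\}$$
is continuous. By (12) it is negative at $-1$ and positive at $1$. Make the next trial at its smallest zero.

Whichever response occurs, $\sum_\Gamma L(\beta)$ and $L(\beta^*)$ are multiplied by the same factor. This proves (13) by induction. Equivalently,
$$P_{\beta^*}=|\Gamma|^{-1}\sum_{\beta\in\Gamma}P_\beta.\tag{26}$$

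For each $\beta\in\Gamma$, relations (5) and (11) and the separation of $\Gamma$ give
$$E_\beta\sum_{\beta''\in\Gamma}\{L(\beta'')/L(\beta)\}^{1/2}\le\sum_{\beta''\in\Gamma}e^{-cR\|\beta''-\beta\|^2}\le C_0.$$
A sum of nonnegative numbers is at most the square of the sum of their square roots. So, by Markov's inequality, the event
$$E=\Big\{\sum_\Gamma L\le4C_0^2\max_\Gamma L\Big\}$$
has $P_\beta$-probability at least $1/2$ for every $\beta\in\Gamma$. By (26), $P_{\beta^*}(E)\ge1/2$. The Cauchy–Schwarz inequality and (6) then give $P_{\beta_0}(E)\ge2c'$ for some $c'>0$.

Since $E_{\beta_0}\|\ell'(\beta_0)\|^2\le CR$, we have $\|\ell'(\beta_0)\|\le C\sqrt R$ outside an event of probability $c'$, after enlarging $C$. When this score bound holds, (4) gives $\ell(\beta^*)\ge\ell(\beta_0)-C$. On $E$, identity (13) gives
$$\max_\Gamma\ell\ge\ell(\beta^*)+\log|\Gamma|-\log(4C_0^2).$$
Together these prove (14). ∎

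**Proof of Lemma 4.** Let $x:\mathcal T\to\mathcal X$ be the map in (C.5), and put $z_l=x(s_l)$. Each basis requirement says that a determinant, analytic on $\mathcal T^p$, is nonzero. None of these determinants vanishes identically, because the components of $x$ are linearly independent.

Let $x_\alpha$ be the projection of $x$ onto $\mathbb R^\alpha$. Choose a directional derivative $\partial$ with $\partial x_\alpha\not\equiv0$. For $l<d$ consider
$$\det[x_\alpha(s_1),\dots,x_\alpha(s_{d-1}),\partial x_\alpha(s_l)].$$
Where $\partial x_\alpha(s_l)\ne0$, it is independent of $x_\alpha(s_l)$, since their first components are 0 and 1. The other $d-2$ points can be chosen to complete a basis. So this determinant does not vanish identically either.

As $\mathcal T^p$ is connected, all these analytic functions are nonzero at a common point. There $e^t\partial x(s_l)\ne0$ for each $l<d$. The images of short, suitably oriented segments through the $s_l$ are the required arcs. ∎
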